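\documentclass[12pt]{iopart}
\usepackage{iopams}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\order}{{\cal O}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\sa}{\sqrt{\alpha}}
\newcommand{\lO}{\lambda_{\rm O}}
\newcommand{\lF}{\lambda_{\rm F}}

\begin{document}

\title[Phase diagram of the spherical minority game]{A short proof of the phase diagram of the spherical minority game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the phase diagram and of the exact volatility
of the spherical batch minority game of Galla, Coolen and Sherrington.
As in their work, the initial state is independent of the strategies,
and the number of agents is sent to infinity before the time. The
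Marchenko--Pastur law reduces the game to a recursion for one
function, and two elementary identities determine its long-time
behaviour. The constraining force converges to the largest of three
explicit numbers, which correspond to the oscillating, the frozen and
the anomalous frozen phase. No generating functional is needed, and
stationarity is proved rather than assumed.
\end{abstract}

\section{Introduction}

The minority game (MG) \cite{CZ} describes traders who use fixed
random strategies and try to be on the less crowded side of a market.
Galla, Coolen and Sherrington \cite{GCS} introduced a spherical
version, for which even the volatility can be calculated exactly. It
has two control parameters, the number $\alpha$ of information
patterns per agent and the radius $r$ of the sphere. Their main result
is that the $(\alpha,r)$-plane consists of an oscillating phase (O), a
frozen phase (F) and a frozen phase with infinite integrated response
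(AF), with explicit boundaries, order parameters and volatility.

The derivation in \cite{GCS} starts from the effective single-agent
process of a generating functional analysis \cite{HC}. This is
converted into coupled two-time equations, which are Fourier
transformed under the assumption of time-translation invariance. Each
phase is then obtained from its own ansatz, and superfluous solutions
are discarded on physical or numerical grounds. Generating functionals
and stationary ans\"atze also underlie the later dynamical studies of
spherical MGs \cite{GS,PC,BRG}; the first of these extends the
analysis of \cite{GCS} to a general time step and compares it with the
statics. We know of no earlier proof that the dynamics reaches the
predicted states.

In this paper we obtain the result directly from the update rule, for
all $\alpha,r>0$. As in \cite{GCS} the thermodynamic limit is taken
before the long-time limit, and the initial state is independent of
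the strategies. The Marchenko--Pastur law takes the place of the
generating functional. One short convergence argument then serves for
all three phases, and their order parameters follow from one
elementary integral. There are no two-time equations to solve and no
branches to choose between.

Several ingredients have a history. Solving spherical dynamics in the
eigenbasis of the couplings is the method of Cugliandolo and Dean for
the spherical spin glass \cite{CD}; see \cite{BDG} for a rigorous
treatment. The sticking of a Lagrange multiplier at a spectral edge
goes back to Berlin and Kac \cite{BK}. In optimisation it is the `hard
case' of the trust region problem \cite{MS}, a problem for which
global convergence of first-order methods in finite dimension is
studied in \cite{BV}. Of our two identities, (\ref{eq:monotone}) is a
form of the two-time Lyapunov function of symmetric networks with
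parallel updating \cite{MW}. The other is the balance equation
(\ref{eq:balance}), which we have not met elsewhere. It identifies the
limit of the Lyapunov function, and so selects the phase.

\section{Model Definitions}

There are $N$ agents and $p$ information patterns, with
$p/N\to\alpha>0$. Agent $i$ holds two strategies, whose entries
$R_{i1}^\mu,R_{i2}^\mu$ ($\mu=1,\ldots,p$) are independent fair signs.
Put $\xi_i^\mu=\frac12(R_{i1}^\mu-R_{i2}^\mu)$ and
$\omega_i^\mu=\frac12(R_{i1}^\mu+R_{i2}^\mu)$, and define
\be
\fl X_{i\mu}=\sqrt{2/N}\,\xi_i^\mu,\qquad
w_\mu=\sqrt{2/N}\sum_i\omega_i^\mu,\qquad J=XX^T,\qquad \bh=X\bw .
\ee
In this notation the spherical batch MG of \cite{GCS} reads
\be
[1+\lambda(t+1)]\,\bq(t+1)=(1-J)\bq(t)-\bh,\qquad \bq(t)^2=Nr^2,
\label{eq:model}
\ee
where the constraint determines $1+\lambda(t+1)>0$. The initial state
$\bq(0)$ may be any deterministic or random point of the sphere that
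is independent of the strategies. (At $t=0$ it suffices that
$\bq(0)^2/N\to r^2$ in probability.)

The total bids for the $p$ patterns form the vector
$\bA(t)=[\bw+X^T\bq(t)]/\sqrt2$, whose mean is
$\bar A(t)=p^{-1}\sum_\mu A^\mu(t)$. The correlation function, the
response function and the volatility matrix are
\be
\fl C_{ts}=\frac{\bq(t)\cdot\bq(s)}{N},\quad~
G_{ts}=\frac1N\sum_i\frac{\partial q_i(t)}{\partial\theta_i(s)},\quad~
\Xi_{ts}=\frac{\bA(t)\cdot\bA(s)}{p}-\bar A(t)\bar A(s).
\label{eq:observables}
\ee
Here $\theta_i(t)$ is a field added to the right-hand side of the
update rule, and set to zero after differentiation. The volatility is
$\sigma_t^2=\Xi_{tt}$. All limits $N\to\infty$ below are limits in
probability, at fixed times.

\section{Macroscopic Dynamics}

Let $x_\pm=(1\pm\sa)^2$, and let $\rho$ be the Marchenko--Pastur law
\be
\fl d\rho(x)=\max\{1-\alpha,0\}\,\delta_0(dx)
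+\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi x}\,1_{[x_-,x_+]}(x)\,dx .
\ee
We use three standard facts. They hold almost surely whenever the
variables $\sqrt N X_{i\mu}$ are independent, with a fixed common law
of mean zero, variance one and finite fourth moment. The eigenvalue
distribution of $J$ converges weakly to $\rho$ \cite{MP}. So does the
spectral measure of $J$ in any deterministic sequence of unit vectors
\cite[Theorem~1]{BMP}. Finally $\|J\|\to x_+$ \cite{YBK}. Hence, for
every real polynomial $f$,
\be
\frac1N{\rm tr}\,f(J)\to\int f\,d\rho,\qquad
\frac1N\,\bq(0)\cdot f(J)\bq(0)\to r^2\!\int f\,d\rho .
\label{eq:rmt1}
\ee

To deal with $\bh$ we condition on $X$ and $\bq(0)$. Then
$\omega_i^\mu$ vanishes if $\xi_i^\mu\neq0$, and is an independent
fair sign otherwise. The $w_\mu$ are therefore independent and
centred, with fourth moments at most $12$. Their variances are
$2N^{-1}\#\{i:\xi_i^\mu=0\}$, which tend to $1$ uniformly in $\mu$ by
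Hoeffding's inequality. For a symmetric matrix $B$ of bounded norm and
a vector with $\bv^2=\order(N)$, the forms $\bw\cdot B\bw$ and
$\bw\cdot\bv$ thus have conditional means ${\rm tr}\,B+o(N)$ and $0$,
and conditional variances $\order(N)$. We choose $B=1$, $B=X^Tf(J)X$
and $\bv=X^Tf(J)\bq(0)$, and obtain from Chebyshev's inequality
\be
\fl \frac{\bw^2}{N}\to\alpha,\qquad
\frac1N\,\bh\cdot f(J)\bh\to\int xf\,d\rho,\qquad
\frac1N\,\bh\cdot f(J)\bq(0)\to0 .
\label{eq:rmt2}
\ee

These limits have a compact description. Give the complex-valued
functions in $L^2(\rho)$ the real inner product
$\bra f,g\ket={\rm Re}\int f^*g\,d\rho$, and put $h(x)={\rm i}\sqrt x$.
For real polynomials $f,g$ we represent the vector
$f(J)\bq(0)+g(J)\bh$ by the function $rf+gh$. Then
(\ref{eq:rmt1},\ref{eq:rmt2}) state that scalar products of such
vectors, divided by $N$, converge to the inner products of their
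representatives. The counterpart of (\ref{eq:model}) is
\be
\fl [1+\lambda(t+1)]\,q_{t+1}(x)=(1-x)q_t(x)-h(x),\qquad
\|q_t\|=r,\qquad q_0(x)=r .
\label{eq:limit}
\ee
The real part of the right-hand side is a non-zero multiple of
$(1-x)^{t+1}$, so here $1+\lambda(t+1)$ is strictly positive at every
step.

It follows by induction that $\bq(t)=f(J)\bq(0)+g(J)\bh$, with
polynomials of degree at most $t$ whose random coefficients converge
to those of $q_t$. Indeed, if this holds at time $t$, then by
bilinearity the normalising factor in (\ref{eq:model}) converges to
the positive one in (\ref{eq:limit}), and so it holds at time $t+1$.
The observables (\ref{eq:observables}) have the limits
\begin{eqnarray}
C_{ts}&=&\bra q_t,q_s\ket, \label{eq:C}\\
2\alpha\,\Xi_{ts}&=&\alpha+\bra h,q_t+q_s\ket+\bra q_t,xq_s\ket,
\label{eq:Xi}\\
G_{ts}&=&\prod_{n=s+1}^{t}\frac{1}{1+\lambda(n)}
\int(1-x)^{t-s-1}d\rho\qquad(t>s). \label{eq:G}
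\end{eqnarray}
The first is immediate. For the second we expand $\bA(t)\cdot\bA(s)$
and use $\bar A(t)\to0$. The latter holds because reversing all
strategy entries for one pattern $\mu$ leaves $J$ and $\bh$ unchanged
but reverses $A^\mu$. Given their moduli, the $A^\mu(t)$ thus have
independent fair signs, and $\bar A(t)$ has variance
$\bA(t)^2/p^2\to0$. For (\ref{eq:G}) we apply the chain rule. The
normalisation at time $n$ has Jacobian $(1-P_n)/[1+\lambda(n)]$, where
$P_n$ is the orthogonal projector onto $\bq(n)$. Each $P_n$ has rank
one, so omitting it changes the normalised trace by $\order(1/N)$, and
(\ref{eq:rmt1}) applies.

In particular the macroscopic dynamics does not depend on the initial
state. The argument also shows that, up to any fixed time and outside
an event of vanishing probability, the process is well defined and the
observables are bounded uniformly in $N$. Their disorder averages,
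with that event excluded, have the same limits. From now on all
symbols refer to (\ref{eq:limit}--\ref{eq:G}).

\section{Analysis of Stationary States}

\subsection{Summary of Results}

It is convenient to parametrise the constraining force by
\be
\Lambda(k)=\sa\,(k+1/k)-1-\alpha=(k\sa-1)(1-\sa/k),
\label{eq:Lambda}
\ee
which increases strictly for $k\geq1$. With $k_r=\sqrt{1+1/r^2}$ we
define
\be
\fl \lO=\alpha-1+2\sa,\qquad \lF=\Lambda(k_r),\qquad
\lambda=\max\{0,\lO,\lF\},
\label{eq:max}
\ee
and we let $k\geq k_r$ be the solution of $\Lambda(k)=\lambda$. The
transition lines will be
\be
\fl \alpha_{c,1}=3-2\sqrt2,\qquad
\alpha_{c,2}=\left[\frac{2r^2+1}{2r\sqrt{r^2+1}}-1\right]^2,\qquad
\alpha_{c,3}=\frac{r^2}{r^2+1}.
\label{eq:lines}
\ee

\medskip\noindent{\bf Theorem.} {\em Let $\alpha,r>0$, let the initial
state be independent of the strategies, and take first $N\to\infty$
and then $t\to\infty$. Then $\lambda(t)\to\lambda$,
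$\sigma_t^2\to\sigma^2$, and for each fixed $\tau$
\be
\fl G_{t+\tau,t}\to G(\tau),\qquad
C_{t+\tau,t}\to c_0+c_1(-1)^\tau,\qquad c_0+c_1=r^2 .
\ee
With $\chi=\sum_{\tau\geq1}G(\tau)$, exactly one of the following
holds.
\begin{enumerate}
\item Phase O, $\alpha>\max\{\alpha_{c,1},\alpha_{c,2}\}$: here
$\lambda=\lO>\max\{0,\lF\}$ and $c_1>0$.
\item Phase F, $\alpha_{c,3}<\alpha\leq\alpha_{c,2}$: here
$\lambda=\lF>0$ and $c_1=0$.
\item Phase AF, $\alpha\leq\min\{\alpha_{c,1},\alpha_{c,3}\}$: here
$\lambda=c_1=\sigma^2=0$, and $G(\tau)\to1-\alpha$ as $\tau\to\infty$,
so that $\chi=\infty$.
\end{enumerate}
In the phases O and F the series for $\chi$ converges absolutely, and}
\be
\fl \chi=\frac{1}{k\sa-1},\qquad c_0=\frac{1}{k^2-1},\qquad
\sigma^2=\frac{1+c_0}{2(1+\chi)^2}+\frac{(1+\sa)^2}{2\alpha}\,c_1 .
\label{eq:result}
\ee

In this section we distinguish the phases by the stated conditions on
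$\lambda$, which are exclusive and exhaustive by (\ref{eq:max}).
Section \ref{sec:diagram} translates them into the conditions on
$\alpha$.

We need only one integral. Substituting $x=1+\alpha-2\sa\cos\phi$ and
using $\sin\phi/(y+1/y-2\cos\phi)=\sum_{n\geq1}y^{-n}\sin n\phi$, one
finds for $y>1$
\be
\int_{x>0}\frac{x\,d\rho}{x+\Lambda(y)}
=\frac{2\sa}{\pi}\int_0^\pi\frac{\sin^2\phi\,d\phi}{y+1/y-2\cos\phi}
=\frac{\sa}{y}.
\label{eq:int1}
\ee
This also holds for $y=-1$, where the second integrand is
$(\cos\phi-1)/2$. It has the two consequences
\be
\int_{x>0}\frac{x\,d\rho}{[x+\Lambda(y)]^2}=\frac{1}{y^2-1},\qquad
\int\frac{d\rho}{x+\Lambda(y)}=\frac{1}{y\sa-1}.
\label{eq:int2}
\ee
The first follows for $y>1$ by differentiation. The second follows,
if $\Lambda(y)\neq0$, by subtracting (\ref{eq:int1}) from $1$ and
dividing by $\Lambda(y)$.

\subsection{Convergence to the Stationary State}

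If the constraining force were held at the value $\lambda$ of
(\ref{eq:max}), the update rule would have the fixed point
$u=-h/(x+\lambda)$, with $u(0)=0$. By (\ref{eq:int2}) we have
$\|u\|^2=1/(k^2-1)$. Since $k\geq k_r$,
\be
\kappa=r^2-\|u\|^2\geq0,\qquad
\mbox{with equality exactly when }\lambda=\lF .
\label{eq:kappa}
\ee
We measure the state from $u$ and rescale:
\be
\fl d_t=q_t-u,\qquad b(x)=\frac{1-x}{1+\lambda},\qquad
\ell_t=\frac{1+\lambda(t)}{1+\lambda},\qquad
z_t=\ell_1\cdots\ell_t,\quad z_0=1 .
\ee
The recursion (\ref{eq:limit}) becomes
\be
\ell_{t+1}\,q_{t+1}=u+b\,d_t .
\label{eq:centred}
\ee
Let $\beta>0$ be the maximum of $|b|$ on the support of $\rho$. As
$x_+=2+\lO$, it is attained at $x_+$ if $\lO\geq0$, and otherwise at
the atom $x=0$. Thus
\be
\beta=\frac{1+\max\{0,\lO\}}{1+\lambda}\leq1,\qquad
\mbox{and $\beta<1$ implies $\kappa=0$.}
\label{eq:beta}
\ee
The real part of (\ref{eq:centred}) gives ${\rm Re}\,q_t=rb^t/z_t$.
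The constraint therefore forces
\be
z_t^2\geq\int b^{2t}d\rho,\qquad\mbox{so that}\qquad
\liminf_{t\to\infty}z_t^{1/t}\geq\beta .
\label{eq:growth}
\ee

The proof rests on the two quantities
\begin{eqnarray}
D_t&=&\|d_t\|^2+\|d_{t+1}\|^2-2\bra d_{t+1},bd_t\ket,\\
W_t&=&\|d_t\|^2+\kappa=2r^2-2\bra u,q_t\ket .
\end{eqnarray}
By (\ref{eq:centred}) we have $d_s-bd_t=q_s-\ell_{t+1}q_{t+1}$ for
every $s$. Completing the square thus gives
\be
D_t=\int(1-b^2)|d_t|^2d\rho+r^2(\ell_{t+1}-1)^2\geq0 .
\label{eq:squares}
\ee
Since $D_t$ is symmetric in $d_t$ and $d_{t+1}$, we can complete the
same square in $D_{t-1}$. This yields the first identity,
\be
\fl D_{t-1}-D_t=\|q_{t-1}-\ell_{t+1}q_{t+1}\|^2-r^2(\ell_{t+1}-1)^2
=\ell_{t+1}\|q_{t+1}-q_{t-1}\|^2\geq0 .
\label{eq:monotone}
\ee
Next, the squared norm of $bd_t=\ell_{t+1}q_{t+1}-u$ equals
$r^2(\ell_{t+1}-1)^2+\ell_{t+1}W_{t+1}-\kappa$. Inserting this and
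$\|d_t\|^2=W_t-\kappa$ into (\ref{eq:squares}) yields the second
identity,
\be
\ell_{t+1}W_{t+1}=W_t-D_t .
\label{eq:balance}
\ee
In particular $D_t\leq W_t\leq4r^2$.

We claim that $D_t\to0$. If not, (\ref{eq:monotone}) gives an
$\varepsilon>0$ with $D_t\geq\varepsilon$ for all $t$. Then
\be
W_t-D_t\leq\gamma W_t\qquad\mbox{for all $t$, with some }
0\leq\gamma<\beta .
\ee
For $\beta=1$ we may take $\gamma=1-\varepsilon/(4r^2)$. For $\beta<1$
we may take $\gamma=\beta^2$, by (\ref{eq:squares}), because then
$\kappa=0$ and $W_t=\|d_t\|^2$. Iterating (\ref{eq:balance}) now gives
$\varepsilon z_t\leq z_tW_t\leq\gamma^tW_0$, which contradicts
(\ref{eq:growth}). The claim is proved.

It remains to read off the consequences. Both terms in
(\ref{eq:squares}) tend to zero. The second shows that
$\lambda(t)\to\lambda$ and $\|d_{t+1}-bd_t\|\to0$. By (\ref{eq:G}) the
response converges, for $\tau\geq1$, to
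\be
G(\tau)=\frac{1}{1+\lambda}\int b^{\tau-1}d\rho
\label{eq:Gtau}
\ee
(for $\tau\leq0$ it vanishes by causality). The first term shows that
the measures $d\nu_t=|d_t|^2d\rho$ concentrate where $b^2=1$.
Moreover, for any $\delta>0$ the Cauchy--Schwarz inequality gives
\be
|\bra u,d_t\ket|\leq r\sqrt{D_t/\delta}
+2r\left[\int_{1-b^2\leq\delta}|u|^2d\rho\right]^{1/2}.
\ee
The last term vanishes as $\delta\to0$, since $|u|^2d\rho$ has no
atoms. Hence $\bra u,d_t\ket\to0$, and the mass
$\|d_t\|^2=\kappa-2\bra u,d_t\ket$ of $\nu_t$ tends to $\kappa$. We
insert $q_t=u+d_t$ into (\ref{eq:C},\ref{eq:Xi}), use
$h+xu=-\lambda u$, and find
\begin{eqnarray}
C_{t+\tau,t}&=&\frac{1}{k^2-1}+\int b^\tau d\nu_t+o(1)
\qquad(\tau\geq0),\label{eq:Cnu}\\
2\alpha\,\sigma_t^2&=&\frac{(k\sa-1)^2}{k^2-1}+\int x\,d\nu_t+o(1).
\label{eq:snu}
\end{eqnarray}
The constant in (\ref{eq:snu}) is $\alpha+\bra h,u\ket-\lambda\|u\|^2$,
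evaluated with (\ref{eq:Lambda}) and with $\bra h,u\ket=-\sa/k$ from
(\ref{eq:int1}).

\subsection{States with Finite Integrated Response}

Let $\lambda>0$. In phase F we have $\kappa=0$. In phase O we have
$\kappa>0$, and the only point of the support with $b^2=1$ is $x_+$,
where $b=-1$. In both cases $\nu_t\to\kappa\delta_{x_+}$ weakly, so
(\ref{eq:Cnu}) gives $c_0=1/(k^2-1)$ and $c_1=\kappa$.

On the support, $(1+\lambda)(1-|b|)\geq\min\{\lambda,x_+-x\}$. The
reciprocal of this bound is integrable, because the density of $\rho$
vanishes like a square root at $x_+$. So (\ref{eq:Gtau}) is absolutely
summable, and $\chi=\int d\rho/(x+\lambda)=1/(k\sa-1)$ by
(\ref{eq:int2}). The constant in (\ref{eq:snu}) is then
$\alpha(1+c_0)/(1+\chi)^2$, and the integral tends to $x_+c_1$. This
proves (\ref{eq:result}).

The explicit formulae of \cite{GCS} follow by inserting $k$. In phase
F we have $k=k_r$, so
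\be
\fl \chi=\left[\sa\sqrt{1+1/r^2}-1\right]^{-1},\qquad
\sigma^2=\frac12\left[\sqrt{r^2+1}-r/\sa\right]^2 .
\ee
In phase O we have $k=1+\sa+\sqrt{\alpha+2\sa}$. Thus $c_0$ does not
depend on $r$, and decreases to zero as $\alpha$ grows. The response
to an alternating field, $\chi'=\sum_\tau(-1)^\tau G(\tau)$, equals
$\int d\rho/(x-x_+)$, which is the case $y=-1$ of (\ref{eq:int2}).
Hence
\be
\chi=\frac{1-\alpha-\sa+\sqrt{\alpha^2+2\alpha^{3/2}}}{\alpha-1+2\sa},
\qquad \chi'=-\frac{1}{1+\sa},
\ee
and the last term of (\ref{eq:result}) can be written as
$c_1/[2(1+\chi')^2]$.

\subsection{States with Divergent Integrated Response}

Let $\lambda=0$. Then $\lO\leq0$, so $x_+\leq2$, $\alpha<1$ and
$k=1/\sa$. Dominated convergence in (\ref{eq:Gtau}) gives
$G(\tau)\to\rho(\{0\})=1-\alpha$, so the integrated response grows
linearly. If $\lO<0$, the only point of the support with $b^2=1$ is
$x=0$, and $\nu_t\to\kappa\delta_0$. The same limit is trivial if
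$\kappa=0$. Equations (\ref{eq:Cnu},\ref{eq:snu}) then give
$C_{t+\tau,t}\to r^2$ and $\sigma^2=0$.

There remains the case $\lambda=\lO=0$, $\kappa>0$. This is the
boundary between O and AF itself, which is not assigned to a phase in
\cite{GCS}. We show that again $\nu_t\to\kappa\delta_0$. By
(\ref{eq:balance}), $z_tW_t+\sum_{s<t}z_sD_s=W_0$. Together with
(\ref{eq:growth}) this gives $\sqrt{1-\alpha}\leq z_t\leq W_0/\kappa$.
The increments $a_s=z_{s+1}-z_s$ obey $r^2a_s^2\leq z_s^2D_s$ by
(\ref{eq:squares}), and so are square summable. Iterating
(\ref{eq:centred}) from a time $T$ gives
\be
z_td_t=b^{t-T}z_Td_T-u\sum_{s=T}^{t-1}a_sb^{t-1-s}.
\ee
On $x>0$ the first term tends to zero in norm. For the second we note
that $|u|^2d\rho$ has a bounded density, and use Hilbert's inequality
\cite{HLP} in the form
$\int_{-1}^1(\sum_ne_nb^n)^2db\leq2\pi\sum_ne_n^2$, valid for real
$e_n$. It follows that
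$\limsup_t\nu_t(\{x>0\})\leq K\sum_{s\geq T}a_s^2$, with $K$
independent of $T$. Letting $T\to\infty$ finishes the argument.

\section{The Phase Diagram}\label{sec:diagram}

We finally determine which number in (\ref{eq:max}) is the largest.
From (\ref{eq:lines}) we have
$\sqrt{\alpha_{c,2}}=\frac12(k_r+1/k_r)-1$ and
$\sqrt{\alpha_{c,3}}=1/k_r$. Therefore
\be
\fl \lO=(1+\sa)^2-2,\qquad
\lO-\lF=2\sa\,(\sa-\sqrt{\alpha_{c,2}}).
\ee
So $\lO$ has the sign of $\alpha-\alpha_{c,1}$, and $\lO-\lF$ that of
$\alpha-\alpha_{c,2}$. This gives the region O. Outside it we have
$\sa<k_r$, so by (\ref{eq:Lambda}) $\lF$ has the sign of
$\alpha-\alpha_{c,3}$. This gives the regions F and AF, and completes
the proof of the theorem.

Phase F is present when $\alpha_{c,3}<\alpha_{c,2}$, that is, when
$k_r>1+\sqrt2$. This means $r<r^*=(2+2\sqrt2)^{-1/2}\approx0.455$, and
the three lines meet at $r=r^*$.

The nature of the transitions follows as well. The quantities
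$\lambda$, $k$ and $\kappa$ are continuous in $(\alpha,r)$. The
amplitude $c_1$ equals $\kappa$ for $\lambda>0$ and vanishes for
$\lambda=0$, and in all phases
$2\alpha\sigma^2=(k\sa-1)^2/(k^2-1)+x_+c_1$. Hence $c_1$ and
$\sigma^2$ are continuous at the O$\to$F and F$\to$AF transitions,
where $\kappa=0$. At the O$\to$AF transition, $\alpha=\alpha_{c,1}$
with $r>r^*$, we have $k=1+\sqrt2$ and $x_+=2$. There both drop to
zero from
\be
\lim_{\alpha\downarrow\alpha_{c,1}}c_1=r^2-(r^*)^2,\qquad
\lim_{\alpha\downarrow\alpha_{c,1}}\sigma^2
=\frac{r^2-(r^*)^2}{3-2\sqrt2},
\ee
in agreement with \cite{GCS}.

\section{Conclusions}

We have derived the stationary solution of the spherical batch MG from
its update rule, using the Marchenko--Pastur law and the identities
(\ref{eq:monotone},\ref{eq:balance}). The constraining force settles
at the smallest value for which no mode is amplified and the fixed
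point $u$ fits inside the sphere. In phase F the fixed point takes up
the whole norm. Otherwise the remainder collects on the marginal
modes. In phase O these lie at the top of the spectrum of $J$ and
change sign at every step. In phase AF they lie in the kernel of $J$,
where they neither move nor contribute to the bids. The volatility
jumps when the remainder passes from one end of the spectrum to the
other.

The results concern the limit $N\to\infty$ followed by $t\to\infty$,
at fixed time differences. We have not treated times that grow with
$N$, or ageing on time differences that grow with $t$.

\end{document}
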